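# EXPONENTIAL INEQUALITIES AND GENERIC MIXING FOR ATTRACTIVE MARKOV FIELDS IN THE PLANE, WITH UNIFORM RATES FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study Gibbs fields with values in $[0,1]$ and a translation invariant, finite-range, Lipschitz, attractive interaction of any strength. On $Z^2$ such a field is shown to be exponentially mixing for every external field outside a closed set of Lebesgue measure zero. This mixing, taken uniformly over boundary conditions, is equivalent to Hoeffding's inequality for the sample mean. In every dimension, almost every external field gives a Bernstein inequality and, under the usual smoothness conditions, the optimum uniform rate for kernel density estimators.

## 1 Introduction

Asymptotic theory for spatial data usually starts from an assumed rate of mixing. Let $\alpha(k;i,j)$ be the strong mixing coefficient between sets of at most $i$ and $j$ sites lying at least $k$ apart. Yao (2003) derived an exponential inequality on $Z^2$ in terms of this coefficient. He obtained the optimum uniform rate for density estimation when $\alpha(k;O(k^2),\infty)=O(k^{-\beta})$ with $\beta>7.5$, and checked this condition for ARMA processes. The standard nonlinear models, however, are Markov fields (Besag 1974). They mix when the interaction is weak, and may fail to mix when it is strong. It is therefore natural to ask how many Markov fields a mixing assumption excludes.

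We answer this question for attractive fields, in which large values at some sites favour large values at the others. Throughout, the values lie in $[0,1]$, and the interaction is translation invariant, Lipschitz and of finite range. Its strength and the single-site distribution are arbitrary. Let $m(\theta)$ be the mean of the field as a function of the external field $\theta$. The paper has three aims.

First, we prove an exponential inequality for attractive fields which is expressed through $m$ alone. It holds in every dimension, and it has Gaussian form for almost every $\theta$ (Theorem 1).

Secondly, we reverse the usual implication. For a Markov field in the plane, attractive or not, Gaussian inequalities for Lipschitz functions force mixing (Theorem 2). This leads to the main result, Theorem 3: *for attractive fields on $Z^2$, the bound $\alpha(k;i,\infty)\le Bi\rho^k$ with $\rho<1$ holds for all $\theta$ outside a closed null set.* In particular, slow decay of correlations cannot persist over an interval of external fields.

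Thirdly, we obtain the optimum uniform rate for density estimation for almost every $\theta$, over arbitrary sampling sets, with no mixing assumption (Theorem 4).

For general attractive fields, the classical arguments give a unique Gibbs measure for all but countably many $\theta$ (Lebowitz and Martin-Löf 1972), and a central limit theorem when the covariances are summable (Newman 1980). They give no mixing rate. Sufficiently fast polynomial rates are known to improve to exponential ones (Holley 1985, Martinelli and Olivieri 1994). For the Ising model much more is known (Simon 1980, Schonmann and Shlosman 1995, Ott 2020), by methods that use special properties of that model. We know of no earlier result giving exponential mixing for almost every $\theta$ in the present generality.

Gaussian concentration has been derived from Dobrushin's condition (Külske 2003), from coupling estimates (Chazottes, Collet, Külske and Redig 2007) and from finitary codings (Chazottes, Gallo and Takahashi 2026). The result closest to Theorem 2 is that of Chazottes, Moles, Redig and Ugalde (2020), who showed that it implies uniqueness among translation invariant Gibbs measures. Our proof uses the fact that the perimeter of a square is comparable to the square root of its area. The same fact drives the work on quenched random fields by Aizenman and Wehr (1990), Aizenman, Harel and Peled (2020) and Ding and Xia (2021).

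## 2 Exponential type inequalities

### 2.1 Attractive Markov fields

Distances in $Z^d$ are taken in the maximum norm. For configurations $x,y\in[0,1]^{Z^d}$ and a finite set $A$, let $x_A$ be the restriction of $x$ to $A$, and put $|x-y|_A=\sum_{s\in A}|x_s-y_s|$. We write $\nu F$ for $\int F\,d\nu$.

Fix a probability measure $\lambda$ on $[0,1]$, an integer $R\ge1$, a set $D\subset Z^d$ of diameter at most $R$, and a function $U$ on $[0,1]^D$ with $|U(x)-U(y)|\le\ell|x-y|_D$. For real $\theta$, a finite set $\Lambda$ and a configuration $\xi$, define a probability measure on $[0,1]^\Lambda$ by

$$\gamma_\Lambda^\xi(dx)\ \propto\ \exp\Big\{\sum_{s:\,(s+D)\cap\Lambda\ne\emptyset}U(x_{s+D})+\theta\sum_{s\in\Lambda}x_s\Big\}\prod_{s\in\Lambda}\lambda(dx_s),\tag{1}$$

where $x=\xi$ outside $\Lambda$. The law of a process $\{X_s\}$ is a *Gibbs measure* if, for every finite $\Lambda$, the conditional law of $X_\Lambda$ given the other values is $\gamma_\Lambda^X$.

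Let $\partial\Lambda$ be the set of sites outside $\Lambda$ within distance $R$ of it, and let $\kappa=\max(1,2\ell|D|)$. Comparing the exponents and the normalising constants in (1) gives

$$\big|\log(d\gamma_\Lambda^\xi/d\gamma_\Lambda^\eta)\big|\le\kappa|\xi-\eta|_{\partial\Lambda}.\tag{2}$$

Put

$$Q_n=[-nR,nR]^d\cap Z^d,\qquad \Gamma_n=Q_n\setminus Q_{n-1}=\partial Q_{n-1},\qquad S_n=\sum_{s\in Q_n}X_s.$$

In Sections 2 and 3, the constants $C,C_1,C_2,\dots$ depend only on $d,R,\kappa$, and $C$ may change from line to line.

The interaction is *attractive* if $U(x\vee y)+U(x\wedge y)\ge U(x)+U(y)$ for all $x,y$. We then use two standard facts (Fortuin, Kasteleyn and Ginibre 1971, Preston 1974).

- Each $\gamma_\Lambda^\xi$ is associated, that is, increasing functions are non-negatively correlated.
- It is stochastically increasing in $\xi$ and in the external field, also when that field varies from site to site.

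Consequently, as $\Lambda\uparrow Z^d$, the measures $\gamma_\Lambda^1$ and $\gamma_\Lambda^0$ with constant boundary values converge to stationary associated Gibbs measures $P_\theta^+$ and $P_\theta^-$. Every Gibbs measure lies stochastically between them. Their one-site means $m^\pm(\theta)$ are non-decreasing in $\theta$.

For every Gibbs measure $\mu$ and every real $t$,

$$\lim_{n\to\infty}|Q_n|^{-1}\log\mu e^{tS_n}=\int_0^t m^+(\theta+r)\,dr=\int_0^t m^-(\theta+r)\,dr.\tag{3}$$

Indeed, by (2) we may replace $\mu$ by $\gamma_{Q_n}^1$ or $\gamma_{Q_n}^0$ with an error $o(1)$. The derivative in $t$ is then the mean of $S_n/|Q_n|$ at field $\theta+t$, which converges boundedly to $m^\pm(\theta+t)$.

Thus $m^+=m^-$ almost everywhere, and hence at every continuity point of $m^+$. At such a point the Gibbs measure is unique. From now on we write $P=P_\theta^+$ and $m=m^+$, and define

$$\omega(t)=m(\theta+t)-m(\theta-t),\qquad \Psi(t)=\frac12\int_0^{2t}\omega(r)\,dr,\qquad M=M(\theta)=\sup_{t>0}\frac{\omega(t)}t.$$

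**Remark 1.** The interactions $\sum_vJ_vx_0x_v$ and $-\sum_vJ_vV(x_0-x_v)$ are attractive when $J_v\ge0$ and $V$ is convex and Lipschitz. The measure $\lambda$ may be discrete or continuous, asymmetric or multimodal. So the class contains the ferromagnetic Ising and Blume–Capel models and the positively coupled auto-binomial models.

### 2.2 Exponential inequalities

**Theorem 1.** Let $U$ be attractive, let $d\ge1$, and let $A\subset Z^d$ be finite.

(i) For every $\theta$, all $c_s\ge0$ and every $F$ with $|F(x)-F(y)|\le\sum_{s\in A}c_s|x_s-y_s|$,

$$\log Ee^{F-EF}\le\sum_{s\in A}\Psi(c_s)\le M\sum_{s\in A}c_s^2.\tag{4}$$

(ii) For $K>0$, the set $\{\theta:M(\theta)>K\}$ has Lebesgue measure at most $4/K$. In particular $M(\theta)<\infty$ for almost every $\theta$.

(iii) Suppose $M<\infty$. Let $g_s$ be measurable functions with $|g_s|\le b$ and $Eg_s(X_s)=0$, and let $v=\sum_{s\in A}Eg_s(X_s)^2$. Then for $z>0$,

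$$P\Big(\Big|\sum_{s\in A}g_s(X_s)\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{C\{(1+M)v+bz\}}\Big).\tag{5}$$

**Proof.** We first treat linear functions, by comparing a field that varies over the sites with a constant one. Association then extends the bound to all $F$.

(i) Let $t_s\ge0$ for $s\in A$. For $r\ge0$, let $E_r$ denote expectation under $P$ tilted by $\exp\{\sum_s(t_s\wedge r)X_s\}$. The tilted measure has the conditional laws (1), with external fields at most $\theta+r$. By monotonicity, $E_rX_s\le m^+(\theta+r)$. Differentiating in $r$ gives

$$\log Ee^{\sum t_sX_s}=\int_0^\infty\sum_{s:\,t_s>r}E_rX_s\,dr\le\sum_s\int_0^{t_s}m(\theta+r)\,dr.$$

The same argument, with $m^-=m$ almost everywhere, gives

$$\log Ee^{-\sum t_sX_s}\le-\sum_s\int_0^{t_s}m(\theta-r)\,dr.$$

Write $\psi(Y)=\log Ee^{Y-EY}\ge0$ and $L=\sum_s c_sX_s$. Adding the two bounds with $t_s=2c_s$, we get

$$\psi(2L)+\psi(-2L)\le2\sum_s\Psi(c_s).\tag{6}$$

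Both $L+F$ and $L-F$ are increasing, a device used by Lebowitz (1972) and Newman (1980). Association gives $\psi(L+F)+\psi(L-F)\le\psi(2L)$, so $\psi(F+L)\le\psi(2L)$. Applied to the decreasing functions $F-L$ and $-F-L$, it gives $\psi(F-L)\le\psi(-2L)$. Since $\psi$ is convex,

$$\psi(F)\le\tfrac12\{\psi(F+L)+\psi(F-L)\}\le\tfrac12\{\psi(2L)+\psi(-2L)\}.$$

Now (4) follows from (6) and $\omega(r)\le Mr$.

(ii) Each $\theta$ with $M(\theta)>K$ lies in an interval $(p,q)$ with $q-p<2\{m(q)-m(p)\}/K$. A compact subset of the union of these intervals is covered by finitely many of them. A minimal finite cover splits into two families of disjoint intervals. In each family the increments of $m$ add up to at most 1. Hence the compact set has measure at most $4/K$, and so does the union.

(iii) Let $\pi$ be the law of $X_s$, and put $G_s(\xi)=\gamma_{\{s\}}^\xi g_s$. Since $\pi$ is a mixture of the measures $\gamma_{\{s\}}^\eta$, it follows from (2) that

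$$\gamma_{\{s\}}^\xi\le C\pi,\qquad |G_s(\xi)-G_s(\eta)|\le C\,\pi(|g_s|)\,|\xi-\eta|_{\partial\{s\}}.\tag{7}$$

Split $A$ into $q=(R+1)^d$ classes, in each of which distinct sites are more than $R$ apart. The variables in a class $A'$ are independent given the values outside $A'$. For $|t|b\le1$, we use $e^y\le1+y+y^2$ on $[-1,1]$ to obtain

$$E\exp\Big\{t\sum_{A'}g_s(X_s)\Big\}\le e^{Ct^2v}\,E\exp\Big\{t\sum_{A'}G_s(X)\Big\}\le e^{C(1+M)t^2v}.$$

The last step uses (4), (7) and $EG_s(X)=0$. By Hölder's inequality the same bound, with a larger $C$, holds for the sum over $A$ when $|t|\le1/(qb)$. Markov's inequality then yields (5). □

**Remark 2.** Inequality (4) is sharp up to a constant at every $\theta$, including critical points. By (3), $|Q_n|^{-1}\{\psi(tS_n)+\psi(-tS_n)\}\to2\Psi(t/2)$. So $\Psi(t)$ cannot be replaced by anything smaller than $\Psi(t/2)$.

## 3 Mixing in the plane

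In this section $d=2$.

### 3.1 From exponential inequalities to mixing

We compare the marginals of two measures $\nu,\nu'$ on a finite set $A$ in three ways. We write $\|\nu-\nu'\|_A$ for the largest difference between the probabilities of an event, and $H_A(\nu|\nu')$ for the relative entropy. The transport distance $\mathcal T_A(\nu,\nu')$ is the minimum of $E|Y-Y'|_A$ over all couplings $(Y,Y')$. By the Kantorovich–Rubinstein theorem it is also the supremum of $\nu F-\nu'F$ over functions with $|F(x)-F(y)|\le|x-y|_A$.

From (2),

$$H_\Lambda(\gamma_\Lambda^\xi|\gamma_\Lambda^\eta)\le\kappa|\xi-\eta|_{\partial\Lambda},\qquad \|\gamma_\Lambda^\xi-\gamma_\Lambda^\eta\|_\Lambda\le1-e^{-\kappa|\xi-\eta|_{\partial\Lambda}}.\tag{8}$$

For a bounded measurable function $F$ of $x_{Q_n}$, the influence of the boundary is measured by

$$\Delta_n(F)=\sup_{\xi,\eta}|\gamma_{Q_n}^\xi F-\gamma_{Q_n}^\eta F|.$$

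As $\gamma_{Q_n}^\xi F$ depends only on the values of $\xi$ in $Q_{n+1}$, we have for $k>n$

$$\Delta_k(F)\le\Delta_n(F)\,\sup_{\xi,\eta}\|\gamma_{Q_k}^\xi-\gamma_{Q_k}^\eta\|_{Q_{n+1}}.\tag{9}$$

Let $\tau_n$ be the supremum in (9) for $k=4n$.

**Theorem 2.** Let $d=2$, and let $\mu$ be a Gibbs measure for (1), where $U$ need not be attractive. Let $n\ge2$ and $K\ge1$. Suppose that

$$\log\mu e^{t(F-\mu F)}\le Kn^2t^2\tag{10}$$

for all $t\ge1/n$ and all $F$ with $|F(x)-F(y)|\le|x-y|_{Q_{4n}}$. Then

$$\tau_n\le CK/\log n.\tag{11}$$

If (10) holds for all large $n$ with $K=o(\log n)$, then $\mu$ is the only Gibbs measure. Moreover $\Delta_n(F)$ then decays faster than every power of $n$, for each bounded measurable $F$ depending on finitely many sites.

**Proof.** The Markov property bounds entropy by the transport cost on a single ring $\Gamma_j$. Condition (10) bounds the transport cost on a whole square by the square root of the entropy. In the plane these two bounds together leave a cost per ring that does not grow with $n$. Each ring then removes part of the influence of the boundary.

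*Step 1: a transport inequality.* Let $\nu=\gamma_{Q_{4n}}^\xi$. For $j\le4n$ put $H_j=H_{Q_j}(\nu|\mu)$ and $I_j=H_j+K$. These are non-decreasing in $j$. By (8) and convexity, $H_{4n}\le\kappa|\Gamma_{4n+1}|\le Cn$.

We argue as in Bobkov and Götze (1999). If $|F(x)-F(y)|\le|x-y|_{Q_j}$, the variational formula for entropy and (10) give

$$\nu F-\mu F\le H_j/t+Kn^2t\qquad(t\ge1/n).$$

Taking $t=n^{-1}(I_j/K)^{1/2}$, we obtain

$$\mathcal T_{Q_j}(\nu,\mu)\le2n(KI_j)^{1/2}.\tag{12}$$

*Step 2: the entropy is bounded.* Let $2n\le a<b\le4n$, and let $(Y,Y')$ be an optimal coupling of $\nu$ and $\mu$ on $Q_b$. For $a<j\le b$, the marginals of $\nu$ and $\mu$ on $Q_{j-1}$ are $E\gamma_{Q_{j-1}}^Y$ and $E\gamma_{Q_{j-1}}^{Y'}$. Relative entropy is jointly convex, so (8) gives

$$H_a\le H_{j-1}\le\kappa E|Y-Y'|_{\Gamma_j}.$$

Summing over $j$ and using (12), we find $(b-a)H_a\le2\kappa n(KI_b)^{1/2}$. Also $(b-a)K\le2n(KI_b)^{1/2}$. Hence

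$$(b-a)I_a\le4\kappa n(KI_b)^{1/2}.\tag{13}$$

We solve this with a weighted maximum, as is done for interior estimates in elliptic equations. Let

$$\Theta=\max_{2n\le j\le4n}(4n-j)^2I_j$$

be attained at $j=a$, and put $w=4n-a\ge1$. If $w=1$, then $\Theta\le K+Cn$. If $w\ge2$, take $b=a+\lfloor w/2\rfloor$. Then $b-a\ge w/3$ and $I_b\le4\Theta/w^2$, so (13) gives $\Theta^{1/2}\le24\kappa nK^{1/2}$. In both cases

$$I_{2n}\le\Theta/(4n^2)\le CK.$$

This holds for every $\xi$. Let $\nu'=\gamma_{Q_{4n}}^\eta$. By (12) and the triangle inequality,

$$\mathcal T_{Q_{2n}}(\nu,\nu')\le C_1Kn.\tag{14}$$

*Step 3: contraction across the rings.* Put $w_j=\mathcal T_{\Gamma_j}(\nu,\nu')$. By (14), $\sum_{j\le2n}w_j\le C_1Kn$. So at most $n/4$ of the indices $j=n+2,\dots,2n$ have $w_j>4C_1K$. Call the others good. There are at least $n-1-n/4\ge n/4$ good indices.

Let $T_j=\|\nu-\nu'\|_{Q_j}$, which is non-decreasing in $j$, and suppose that $T=T_{n+1}>0$. For a good $j$, put $\delta=\|\nu-\nu'\|_{\Gamma_j}$. The two measures have the same conditional law on $Q_{j-1}$ given the values on $\Gamma_j$. Therefore

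$$T\le T_{j-1}\le\delta\le T_j.$$

On $\Gamma_j$ write $\nu-\nu'=\delta(\sigma-\sigma')$, where $\sigma,\sigma'$ are probability measures. The dual formula for the transport distance shows that

$$\mathcal T_{\Gamma_j}(\sigma,\sigma')=w_j/\delta\le4C_1K/T.$$

Let $(Y,Y')$ be an optimal coupling of $\sigma$ and $\sigma'$. On $Q_{j-1}$ we have $\nu-\nu'=\delta E(\gamma_{Q_{j-1}}^Y-\gamma_{Q_{j-1}}^{Y'})$. Put $K'=4\kappa C_1K$. By (8) and Jensen's inequality,

$$T_{j-1}\le\delta\,E\big(1-e^{-\kappa|Y-Y'|_{\Gamma_j}}\big)\le T_j\big(1-e^{-K'/T}\big).$$

Multiplying over the good indices gives

$$T\le\exp\big(-\tfrac n4e^{-K'/T}\big).$$

Thus either $T\le2K'/\log n$ or $T\le e^{-\sqrt n/4}$. This proves (11).

If $K=o(\log n)$, then $\tau_n\to0$. By (9), $\Delta_n(F)$ is non-increasing and $\Delta_{4n}(F)\le\tau_n\Delta_n(F)$. So it decays faster than every power of $n$. The means of $F$ under two Gibbs measures differ by at most $\Delta_n(F)$, which gives uniqueness. □

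### 3.2 Exponential mixing for almost every external field

**Theorem 3.** Let $d=2$ and let the interaction $U$ in (1) be attractive. For each $\theta$ the following are equivalent.

(a) $M(\theta)<\infty$.

(b) $m(\theta+t)-m(\theta-t)=o\{t\log(1/t)\}$ as $t\downarrow0$.

(c) There are a Gibbs measure $\mu$ and constants $B,b>0$ such that, for all $n$ and all $\varepsilon>0$,
$$\mu\big(|S_n-\mu S_n|>\varepsilon|Q_n|\big)\le B\exp(-b\varepsilon^2|Q_n|).$$

(d) There are $B>0$ and $\rho\in(0,1)$ such that, for all finite $A\subset\Lambda$ and all $\xi,\eta$,
$$\|\gamma_\Lambda^\xi-\gamma_\Lambda^\eta\|_A\le B\sum_{s\in A}\rho^{\,\mathrm{dist}(s,\Lambda^c)}.$$

The set of $\theta$ at which these conditions fail is closed and has Lebesgue measure zero. At every other $\theta$ the Gibbs measure is unique and

$$\alpha(k;i,\infty)\le Bi\rho^k\qquad(i,k\ge1).\tag{15}$$

In (d) and (15) one may take $B=C$ and $\rho=\exp\{-e^{-C(1+M)}\}$.

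**Proof.** We first reduce (d) to a condition on a single square, by a doubling argument of the kind used by Holley (1985) and Martinelli and Olivieri (1994). Theorems 1 and 2 are then used to verify that condition.

Write $\Delta_n=\Delta_n(X_0)=\gamma_{Q_n}^1X_0-\gamma_{Q_n}^0X_0$. Suppose that $s+Q_{n(s)+1}\subset\Lambda$, with $n(s)\ge0$, for each $s\in A$. Couple $\gamma_\Lambda^\xi$ and $\gamma_\Lambda^1$ so that $Y\le Y'$. If $u$ is within distance $R$ of $s\in A$, then $u+Q_{n(s)}\subset\Lambda$, and so

$$E|Y_u-Y_u'|=EY_u'-EY_u\le\Delta_{n(s)}.$$

The marginals on $A$ are $E\gamma_A^Y$ and $E\gamma_A^{Y'}$. We apply (8) to them, repeat the argument for $\eta$, and obtain

$$\|\gamma_\Lambda^\xi-\gamma_\Lambda^\eta\|_A\le C_2\sum_{s\in A}\Delta_{n(s)},\qquad C_2=2\kappa(2R+1)^2.\tag{16}$$

Take $A=Q_{n+1}$ and $\Lambda=Q_{2n+2}$. With (9) this gives

$$\Delta_{2n+2}\le C_3(n+2)^2\Delta_n^2,\qquad C_3=4R^2C_2.$$

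So $u_n=4C_3(n+2)^2\Delta_n$ satisfies $u_{2n+2}\le u_n^2$. Now suppose that

$$u_l<1/2\quad\text{for some }l\ge1.\tag{17}$$

Then $\Delta_n\le2^{-2^k}$ when $n+2=2^k(l+2)$. Since $\Delta_n$ is non-increasing and at most 1,

$$\Delta_n\le2\cdot2^{-n/(2l+4)}\qquad(n\ge0).\tag{18}$$

This implies (d) with $B=4C_2$ and $\rho=2^{-1/\{R(2l+4)\}}$. Indeed, (d) is trivial if some site of $A$ is within distance $R$ of $\Lambda^c$. Otherwise we use (16) with $n(s)=\lceil\mathrm{dist}(s,\Lambda^c)/R\rceil-2$. Conversely, (d) with $A=\{0\}$ implies (17). Hence (d) and (17) are equivalent.

*(a) implies (b).* This is immediate.

*(b) implies (d).* We have $\Psi(t)\le t\,\omega(2t)$ and $\omega\le1$. So (b) gives

$$\sup_{t\ge1/n}\Psi(t)/t^2=o(\log n).$$

Since $|Q_{4n}|\le81R^2n^2$, Theorem 1(i) shows that $P$ satisfies (10) with $K=o(\log n)$. By Theorem 2, $n^2\Delta_n\to0$. Hence (17) holds.

*(d) implies (a).* For fixed $l$, the number $u_l$ is continuous in $\theta$. So (17) and (18) hold, with the same $l$, on an interval around $\theta$. Let $s\in\Gamma_j$ with $1\le j\le n$. Conditioning on the values outside $Q_{j-1}$ shows that $|\mathrm{Cov}(X_0,X_s)|\le\Delta_{j-1}$ under $\gamma_{Q_n}^1$. Therefore

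$$\frac{\partial}{\partial\theta}\gamma_{Q_n}^1X_0=\sum_{s\in Q_n}\mathrm{Cov}(X_0,X_s)\le1+\sum_{j\ge1}|\Gamma_j|\Delta_{j-1}.$$

By (18) the right side is bounded on the interval. Letting $n\to\infty$, we see that $m$ is Lipschitz there. As $0\le m\le1$, (a) follows.

*(a) and (c) are equivalent.* Inequality (4) with $F=\pm tS_n$ shows that (a) implies (c). Conversely, integrating the tail bound in (c) gives

$$\limsup_{n\to\infty}|Q_n|^{-1}\log\mu e^{\pm t(S_n-\mu S_n)}\le t^2/(4b).$$

Adding these two bounds and using (3), we get $\int_0^t\omega(r)\,dr\le t^2/(2b)$. Since $\omega$ is non-negative and non-decreasing, $\omega(t)\le t^{-1}\int_t^{2t}\omega(r)\,dr\le2t/b$.

*The exceptional set.* It is closed because (17) is an open condition in $\theta$. It is null by Theorem 1(ii).

*The mixing bound.* Uniqueness follows from (d). Let $|A|\le i$ and $\Lambda=\{s:\mathrm{dist}(s,A)<k\}$. By (d), the conditional probability of an event determined by $X_A$, given all the values outside $\Lambda$, is within $Bi\rho^k$ of its probability. This proves (15).

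*The constants.* Under (a), condition (10) holds for all $n$ with $K=81R^2(1+M)$. By (11), $\tau_n\le4^{-3}$ for $n\ge n_0=\lceil e^{C(1+M)}\rceil$. Hence $\Delta_{4^kn_0}\le4^{-3k}$ and $u_{4^kn_0}\le Cn_0^24^{-k}$. So (17) holds for some $l\le Cn_0^3$, which gives the stated $\rho$. □

**Remark 3.** Condition (17) survives small changes of $U$ in the Lipschitz norm. Thus, for fixed $\lambda$ and $D$, property (d) holds on an open dense subset of the attractive pairs $(U,\theta)$. This property is known in statistical mechanics as weak mixing. For finite-valued planar fields it implies strong mixing on squares (Martinelli, Olivieri and Schonmann 1994).

**Remark 4.** Neither the exceptional set nor attractiveness can be removed. Let $\lambda$ be uniform on $\{0,1\}$, let $e_1,e_2$ be the unit vectors, and take $U=J\sum_{i=1}^2(2x_0-1)(2x_{e_i}-1)$. For large positive $J$ there are several Gibbs measures at $\theta=0$. For large negative $J$ there are several for a whole interval of $\theta$ (Dobrushin 1968).

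We do not know whether the exceptional set in Theorem 3 is always countable, or whether the theorem holds for $d\ge3$. In dimension $d$, Step 2 in the proof of Theorem 2 gives only an entropy bound of order $n^{d-2}$.

## 4 Density estimation for Markov fields

### 4.1 The estimator and regularity conditions

We return to arbitrary $d$. Let $A_N\subset Z^d$ be any non-random set of $N$ sites. The marginal density $f$ of the field is estimated by

$$\widehat f(x)=\frac1N\sum_{s\in A_N}W_h(X_s-x),\qquad W_h(\cdot)=h^{-1}W(\cdot/h).$$

Constants may now depend on the model and on $W$. Fix $[a,b]\subset(0,1)$. We use the following conditions.

(C1) The interaction is attractive and $M(\theta)<\infty$.

(C2) The measure $\lambda$ has a bounded density $f_0$.

(C3) The kernel $W$ is a bounded, symmetric, Lipschitz probability density with a finite second moment.

(C4) As $N\to\infty$, $h\to0$ and $Nh\ge\log N$.

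(C5) The function $U$ is twice continuously differentiable, and so is $f_0$ on an open interval containing $[a,b]$.

By Theorem 1(ii), an attractive interaction satisfies (C1) for almost every $\theta$. The excluded set does not depend on the sampling sets, the kernel or the bandwidth.

Averaging (1) with $\Lambda=\{0\}$ over the boundary values shows that $f$ exists and equals $f_0$ times a bounded function. Under (C5), differentiation under the integral shows that $f$ is twice continuously differentiable near $[a,b]$.

### 4.2 Asymptotic mean and variance

**Proposition 1.** Under (C1)–(C5), uniformly in $x\in[a,b]$,

$$E\widehat f(x)=f(x)+\tfrac12h^2f''(x)\int u^2W(u)\,du+o(h^2),\tag{19}$$

$$\mathrm{Var}\{\widehat f(x)\}=\frac{f(x)}{Nh}\int W(u)^2\,du+o\Big(\frac1{Nh}\Big).\tag{20}$$

**Proof.** Taylor's formula and dominated convergence give (19).

Let $g=W_h(\cdot-x)-EW_h(X_0-x)$, and let $G_s(\xi)=\gamma_{\{s\}}^\xi g$. Then $\pi(|g|)\le C$. By (7), $G_s$ and its Lipschitz constants are bounded uniformly in $h$ and $x$. The diagonal terms of the variance give the right side of (20). It remains to show that

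$$\sum_{s\ne u}Eg(X_s)g(X_u)=O(N).$$

There are $O(N)$ pairs at distance at most $R$, and by (7) each contributes $O(1)$. For every other pair, conditional independence gives $Eg(X_s)g(X_u)=EG_s(X)G_u(X)$. So the sum equals $\mathrm{Var}\{\sum_sG_s(X)\}+O(N)$. Applying (4) to $t\sum_sG_s$ and letting $t\to0$ shows that this variance is $O(N)$. □

### 4.3 Optimum uniform convergence rates

**Theorem 4.** Under (C1)–(C4), almost surely,

$$\sup_{x\in[0,1]}|\widehat f(x)-E\widehat f(x)|=O\Big\{\Big(\frac{\log N}{Nh}\Big)^{1/2}\Big\}.\tag{21}$$

If (C5) also holds, then almost surely

$$\sup_{x\in[a,b]}|\widehat f(x)-f(x)|=O\Big\{\Big(\frac{\log N}{Nh}\Big)^{1/2}+h^2\Big\}.\tag{22}$$

**Remark 5.** With $h$ of exact order $(\log N/N)^{1/5}$, the rate in (22) is $(\log N/N)^{2/5}$. This is the minimax rate for independent observations (Hasminskii 1978), which correspond to $U=0$. For the present fields, Theorem 4 needs neither the mixing condition of Yao (2003) nor his restriction on the sampling region, and it allows $Nh$ to be as small as $\log N$.

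**Proof of Theorem 4.** Apply (5) to the centred variables $W\{(X_s-x)/h\}$. They are uniformly bounded, and the sum of their variances is at most $CNh$. Take $z=K(Nh\log N)^{1/2}$. Since $Nh\ge\log N$, we have for a sufficiently large constant $K$ and all $x$

$$P\Big\{|\widehat f(x)-E\widehat f(x)|>K\Big(\frac{\log N}{Nh}\Big)^{1/2}\Big\}\le2\exp\Big\{-\frac{K^2\log N}{C(1+K)}\Big\}\le2N^{-5}.$$

Sum this over the grid $x=j/N^3$, $0\le j\le N^3$. The Borel–Cantelli lemma gives (21) on the grid. Both $\widehat f$ and $E\widehat f$ have Lipschitz constants at most $C/h^2\le CN^2$. So passing from the grid to $[0,1]$ adds only $O(1/N)$, which proves (21). Combining (21) with (19) gives (22). □

## References

1. Aizenman, M., Harel, M. and Peled, R. (2020). Exponential decay of correlations in the 2D random field Ising model. *J. Statist. Phys.* **180**, 304–331.
2. Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* **130**, 489–528.
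3. Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* **36**, 192–236.
4. Bobkov, S.G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.
5. Chazottes, J.-R., Collet, P., Külske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* **137**, 201–225.
6. Chazottes, J.-R., Gallo, S. and Takahashi, D. (2026). Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.
7. Chazottes, J.-R., Moles, J., Redig, F. and Ugalde, E. (2020). Gaussian concentration and uniqueness of equilibrium states in lattice systems. *J. Statist. Phys.* **181**, 2131–2149.
8. Ding, J. and Xia, J. (2021). Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.* **224**, 999–1045.
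9. Dobrushin, R.L. (1968). The problem of uniqueness of a Gibbsian random field and the problem of phase transitions. *Funct. Anal. Appl.* **2**, 302–312.
10. Fortuin, C.M., Kasteleyn, P.W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22**, 89–103.
11. Hasminskii, R.Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* **23**, 794–798.
12. Holley, R. (1985). Possible rates of convergence in finite range, attractive spin systems. *Contemp. Math.* **41**, 215–234.
13. Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* **239**, 29–51.
14. Lebowitz, J.L. (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. *Comm. Math. Phys.* **28**, 313–321.
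15. Lebowitz, J.L. and Martin-Löf, A. (1972). On the uniqueness of the equilibrium state for Ising spin systems. *Comm. Math. Phys.* **25**, 276–282.
16. Martinelli, F. and Olivieri, E. (1994). Approach to equilibrium of Glauber dynamics in the one phase region I: the attractive case. *Comm. Math. Phys.* **161**, 447–486.
17. Martinelli, F., Olivieri, E. and Schonmann, R.H. (1994). For 2-D lattice spin systems weak mixing implies strong mixing. *Comm. Math. Phys.* **165**, 33–47.
18. Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74**, 119–128.
19. Ott, S. (2020). Weak mixing and analyticity of the pressure in the Ising model. *Comm. Math. Phys.* **377**, 675–696.
20. Preston, C.J. (1974). A generalization of the FKG inequalities. *Comm. Math. Phys.* **36**, 233–241.
21. Schonmann, R.H. and Shlosman, S.B. (1995). Complete analyticity for 2D Ising completed. *Comm. Math. Phys.* **170**, 453–482.
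22. Simon, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* **77**, 111–126.
23. Yao, Q. (2003). Exponential inequalities for spatial processes and uniform convergence rates for density estimation. In *Development of Modern Statistics and Related Topics*, 118–128. World Scientific, Singapore.
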